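# ALMOST EVERYWHERE CALCULUS FOR VARIATIONAL SETS OF TYPE 2: SHARP DIMENSION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions in which the sum and chain rules for first-order variational sets of type 2 hold at almost every value, without qualification conditions, for all set-valued maps from a separable normed space into Euclidean spaces. We first show that, for two maps into $\mathbb R^p$, the sum of the variational sets has Hausdorff dimension at least $\lfloor p/2\rfloor+1$ at almost every value. The sum rule holds almost everywhere for $p\le2$. For $p\ge3$, a continuous splitting of the identity attains the bound and violates the rule at every point. Then we prove that, if the exceptional null set may depend on the parameter, the threshold rises to $p\le3$, whereas it remains $p\le 2$ for sets of type 1. We also find the exact thresholds for the chain rule and for a sensitivity formula for parametric inclusions.

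**Keywords.** Chain rule; Nikodym sets; Sensitivity analysis; Sum rule; Variational sets.

## 1. Introduction

Sensitivity analysis relies on calculus rules to pass from the data of a problem to its solution map. For set-valued data, Khanh and Tuan [1] proposed variational sets of types 1 and 2 as substitutes for derivatives. Anh, Khanh and Tung [2] developed their calculus, Anh and Khanh [3] applied them to perturbation maps, and Anh [4] used them for parametric equilibrium problems. Wang, Lv, Fan, Yao and Zhai [5] gave an exact chain rule, an exact sum rule and a sensitivity formula for variational inequalities in terms of the sets of type 2. They assume finite dimensionality, compactness or convexity, and qualification conditions at the reference point.

For sufficiently smooth data, Sard's theorem [6] makes qualification conditions superfluous at almost every value. Ioffe [7] extended Sard's theorem to set-valued maps with stratifiable graphs. Drusvyatskiy, Ioffe and Lewis [8] proved that almost all translates of two closed semialgebraic sets are transversal. Whitney's example [9] shows that Sard's theorem needs some regularity. However, variational sets are large, and those of type 2 also record distant points of the value of the map. This leads us to ask whether the formulas of [5] hold at almost every value *with no assumption on the maps*. We know of no earlier result on this question.

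We answer it for separable parameter spaces and finite-dimensional image spaces. The table lists exactly the dimensions in which each formula holds almost everywhere for all maps. Here $p$ is the dimension of the space containing the variational sets being computed. The number $q$ is the dimension of the intermediate space in the chain rule, and of the space of right-hand sides in the sensitivity formula.

| Formula | One null set for all parameters | Null set depending on the parameter |
|---|---|---|
| Sum rule (3.1) | $p\le2$ | $p\le3$ |
| Chain rule (3.2) | $q=1$ or $(q,p)=(2,1)$ | $\min\{p,q\}=1$ |
| Sensitivity formula (5.1) | $q=1$ | $\min\{p,q\}=1$ |

For the sum rule, we also measure the worst failure. At almost every value, the sum of the two variational sets has dimension at least $\lfloor p/2\rfloor+1$, and this bound is optimal. The hardest entry of the table is the sum rule in $\mathbb R^3$ at a fixed parameter. Its analogue for type 1 is false, so type 2 gains exactly one dimension.

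At almost every value, the variational set of the composite map is the whole space. Each positive entry therefore says that the expression built from the data is the whole space too. These results complement the pointwise rules of [5] and make no claim at a prescribed point.

Section 2 collects definitions, a Sard-type lemma and two constructions. Section 3 treats the sum and chain rules, and Section 4 treats the sum rule at a fixed parameter. Section 5 concerns the sensitivity formula, and Section 6 contains closing remarks.

## 2. Preliminaries

In what follows, $X$ and $W$ are separable normed spaces, $p,q\ge1$, and $|\cdot|$ is the Euclidean norm. "Null" refers to Lebesgue measure. A cone is a set invariant under multiplication by positive scalars. Sets and maps are not assumed to be closed or measurable.

For $a\in A\subseteq\mathbb R^p$, the radial cone $R(A,a)$ is the set of limits of $(a_n-a)/r_n$ with $a_n\in A$ and $r_n>0$. Requiring $r_n\to0^+$ gives the contingent cone $T(A,a)$. The radial derivative $D_RG(y_0,z_0)$ of a set-valued map $G$ is the map with graph $R(\operatorname{gr}G,(y_0,z_0))$.

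**Definition 2.1.** [1] Let $F:X\to2^{\mathbb R^p}$ and $(x_0,y_0)\in\operatorname{gr}F$. The variational set of type 2 is
$$\overline W(F,(x_0,y_0)):=\{v\mid \exists r_n>0,\ \exists(x_n,v_n)\to(x_0,v),\ y_0+r_nv_n\in F(x_n)\}.$$
Requiring $r_n\to0^+$ gives the variational set $V(F,(x_0,y_0))$ of type 1.

Both are closed cones containing $0$, and
$$V(F,(x_0,y_0))\cup R(F(x_0),y_0)\subseteq\overline W(F,(x_0,y_0)).\tag{2.1}$$
For a constant map $F\equiv A$, the sets of types 1 and 2 are $T(A,y_0)$ and $R(A,y_0)$, respectively.

**Definition 2.2.** A formula concerning points $(x_0,z_0)$ of the graph of $F:X\to2^{\mathbb R^p}$ holds *almost everywhere* if it holds whenever $z_0$ lies outside one fixed null set. It holds *fibrewise almost everywhere* if, for each $x_0$, it holds for almost every $z_0\in F(x_0)$.

**Definition 2.3.** Let $T\subseteq\mathbb R^m$ be a closed cone containing $0$, and put $T^s:=T\cap(-T)$. We denote by $\kappa(T)$ the least codimension of a linear subspace that meets $T^s$ only at $0$.

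Clearly $\kappa$ is monotone, $\kappa(T_1\times T_2)\le\kappa(T_1)+\kappa(T_2)$, and $\kappa(T)\le m-1$ when $T\ne\mathbb R^m$.

**Lemma 2.1.** *Some linear map carries $T$ onto $\mathbb R^{\kappa(T)}$.*

*Proof.* Let the subspace $K$ attain the least codimension. For $u\notin K$, the space $K+\mathbb Ru$ contains a line through $0$ that lies in $T$ but not in $K$. The quotient map onto $\mathbb R^m/K$ sends this line onto the line spanned by $u+K$. □

Let $\Omega$ be a separable metric space and $\phi:\Omega\to\mathbb R^m$ be continuous. We write $T_\phi(\omega)$ for the closed cone of limits of $(\phi(\omega_n)-\phi(\omega))/t_n$ with $\omega_n\to\omega$ and $t_n\to0^+$. The next lemma adapts a classical decomposition from the theory of contingents; see [10, Chapter IX].

**Lemma 2.2.** *There is a countable family $\mathcal P$ of bounded subsets of $\Omega$ with the following property. If $\omega\in\Omega$ and $U$ is an open cone containing $T_\phi(\omega)^s\setminus\{0\}$, then some $P\in\mathcal P$ contains $\omega$ and satisfies $\phi(P)-\phi(P)\subseteq U\cup\{0\}$.*

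*Proof.* Let $O$ run through a countable base of bounded open sets of $\Omega$. Let $D$ run through the cones generated by finite, possibly empty, unions of members of a countable base of the unit sphere. The family $\mathcal P$ consists of the sets
$$P(O,D):=\{\omega\in O\mid\phi(O)-\phi(\omega)\subseteq D\cup\{0\}\}.$$
Given $\omega$ and $U$, compactness of the sphere yields $D$ with $T_\phi(\omega)\setminus\{0\}\subseteq D$ and $D\cap(-D)\subseteq U$. Then $\omega\in P(O,D)$ for some $O$. Otherwise, normalized increments of $\phi$ at $\omega$ would accumulate at a unit vector of $T_\phi(\omega)\setminus D$. Finally, the difference of any two points of $\phi(P(O,D))$ lies in $(D\cap(-D))\cup\{0\}$. □

**Lemma 2.3.** *Let $L:\mathbb R^m\to\mathbb R^p$ be linear. There is a null set $\mathcal N\subseteq\mathbb R^p$ such that*
$$L\phi(\omega)\notin\mathcal N\ \text{ and }\ \kappa(T_\phi(\omega))\le p\quad\Longrightarrow\quad L[T_\phi(\omega)]=\mathbb R^p.$$

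*Proof.* Call $P\in\mathcal P$ good if there are a linear map $\Pi:\mathbb R^m\to\mathbb R^p$ and $c>0$ such that $|u|\le c|\Pi u|$ for all $u\in\phi(P)-\phi(P)$. If $\kappa(T_\phi(\omega))\le p$, then $T_\phi(\omega)^s\setminus\{0\}$ lies in an open cone of the form $\{u\mid|u|<c|\Pi u|\}$. By Lemma 2.2, $\omega$ then belongs to a good set.

For each good $P$, fix $\Pi$. By Lipschitz extension, $\phi=g\circ\Pi\circ\phi$ on $P$ for some Lipschitz map $g:\mathbb R^p\to\mathbb R^m$. Let $B_P$ consist of the points $d\in\mathbb R^p$ for which at least one of the following holds:

- $g$ is not differentiable at $d$;
- $L\circ Dg(d)$ is singular;
- for some basic open set $O$, the point $d$ belongs to $\operatorname{cl}\Pi\phi(P\cap O)$ but is not a density point of that set.

By Rademacher's theorem, Lebesgue's density theorem and the area formula [11], $Lg(B_P)$ is null. Let $\mathcal N$ be the union of these countably many null sets.

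Let $P$ be good, $\omega\in P$ and $L\phi(\omega)\notin\mathcal N$. Then $d:=\Pi\phi(\omega)\notin B_P$. Hence $T(\Pi\phi(P\cap O),d)=\mathbb R^p$ for every basic $O\ni\omega$. Given $h\in\mathbb R^p$, we can therefore choose $\omega_n\to\omega$ in $P$ and $t_n\to0^+$ with $(\Pi\phi(\omega_n)-d)/t_n\to h$. This gives $Dg(d)h\in T_\phi(\omega)$. Since $L\circ Dg(d)$ is onto, the conclusion follows. □

Taking $\Omega=\operatorname{gr}F$, $\phi(x,z)=z$ and $L$ the identity, we obtain the following fact.

**Corollary 2.1.** *For every $F:X\to2^{\mathbb R^p}$, one has $V(F,(x_0,z_0))=\overline W(F,(x_0,z_0))=\mathbb R^p$ almost everywhere.*

Our examples use two constructions. The first is a weak form of the snowflake embeddings of David and Toro [12]. We include a proof based on corrugations, in the manner of Kuiper [13].

**Lemma 2.4.** *For each $d\ge1$, there is a continuous map $\varphi:\mathbb R^d\to\mathbb R^{d+1}$ such that, for every $s$,*
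$$|\varphi(s+h)-\varphi(s)|/|h|\to\infty\quad\text{as }h\to0.$$

*Proof.* Call a smooth immersion $\psi:\mathbb R^d\to\mathbb R^{d+1}$ admissible if $\psi(s)-(s,0)$ is $2\pi$-periodic in each variable. Put $\sigma(\psi):=\min\{|D\psi(s)h|\mid s\in\mathbb R^d,\ |h|=1\}$.

Fix an admissible $\psi$ and an index $i$. Let $\tau(s)$ be the component of $\partial_i\psi(s)$ orthogonal to the other partial derivatives. Let $\nu(s)$ be the normalized vector product of all the partial derivatives. Then $|\tau|\ge\sigma(\psi)$, and $D\psi(s)h=h_i\tau+\rho$ with $\rho$ orthogonal to $\tau$ and $\nu$. For an integer $\lambda\ge1$, set
$$\tilde\psi(s):=\psi(s)+\lambda^{-1}\Big(-\tfrac14\sin(2\lambda s_i)\,\tau(s)+2\sin(\lambda s_i)\,|\tau(s)|\,\nu(s)\Big).$$
With $c:=\cos(\lambda s_i)$, we have
$$D\tilde\psi(s)h=\rho+h_i\big((\tfrac32-c^2)\tau+2c|\tau|\nu\big)+O(|h|/\lambda),\qquad(\tfrac32-c^2)^2+4c^2\ge\tfrac94.$$
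Also, up to an error $O(|h|^2+|h|/\lambda)$, the increment $\tilde\psi(s+h)-\tilde\psi(s)$ equals $\rho+(h_i+\theta)\tau(s)+\theta'\nu(s)$, where $|\theta|\le|h_i|/2$ and $\theta'\in\mathbb R$. Thus there is $C$, independent of $\lambda$, $s$ and $h$, such that
$$|D\tilde\psi(s)h|^2\ge|D\psi(s)h|^2+\tfrac54\sigma(\psi)^2h_i^2-C|h|^2/\lambda,\tag{2.2}$$
$$|\tilde\psi(s+h)-\tilde\psi(s)|\ge\big(\tfrac12\sigma(\psi)-C|h|-C/\lambda\big)|h|.\tag{2.3}$$

Start with $\psi_0(s)=(s,0)$ and $r_{-1}=1$. Put $\psi_{n+1}:=\tilde\psi_n$, letting $i$ run cyclically through $1,\dots,d$. Write $\sigma_n$ and $C_n$ for the constants of $\psi_n$. At step $n$, first choose $0<r_n\le r_{n-1}/2$ with $C_nr_n\le\sigma_n/8$. Then choose $\lambda$ so large that
$$C_n/\lambda\le\min\{\sigma_n/8,\,2^{-n-3}\},\qquad\sup|\psi_{n+1}-\psi_n|\le r_n.$$
Summing (2.2) gives $\sigma_n^2\ge3/4$, so every $\psi_n$ is admissible. Summing again gives $\sigma_n^2\ge\frac{15}{16}\lfloor n/d\rfloor\to\infty$.

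The uniform limit $\varphi$ satisfies $\sup|\varphi-\psi_{n+1}|\le2r_{n+1}$. For $r_{n+1}\le|h|\le r_n$, inequality (2.3) now yields $|\varphi(s+h)-\varphi(s)|\ge(\sigma_n/4-4)|h|$. □

We denote by $\gamma:\mathbb R\to\mathbb R^2$ the map obtained for $d=1$. The second construction uses Nikodym's theorem [14]: there is a measurable subset of the unit square, of measure one, each point of which lies on a line that meets the set at no other point. Fix a compact subset $E$ of this set with positive area, and put
$$b(e):=(\gamma(e_1),e),\qquad B_0:=b(E)\subseteq\mathbb R^2\times\mathbb R^2.$$

**Lemma 2.5.** *For almost every $e\in E$, there is $\delta(e)\in\mathbb R^2$ such that $R(B_0,b(e))$ does not meet $\mathbb R^2\times\{\delta(e)\}$.*

*Proof.* Let $\delta=\delta(e)$ be a direction vector of a line meeting $E$ only at $e$. By Fubini's theorem, this line is not vertical for almost every $e$, so we may assume $\delta_1\ne0$. Suppose that $(b(e^n)-b(e))/r_n\to(u,\delta)$ with $e^n\in E$ and $r_n>0$. Since $E$ is bounded, we may assume $r_n\to r\ge0$.

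If $r>0$, then $e+r\delta\in E$, which is impossible. If $r=0$, then $e_1^n\to e_1$ and
$$|\gamma(e^n_1)-\gamma(e_1)|/|e_1^n-e_1|\to|u|/|\delta_1|,$$
contrary to Lemma 2.4. □

## 3. Sum and Chain Rules

Let $M,N:X\to2^{\mathbb R^p}$ and $S(x,z):=M(x)\cap(z-N(x))$. The sum rule of [5, Proposition 3.2] reads
$$\bigcup_{y_0\in S(x_0,z_0)}\Big(\overline W(M,(x_0,y_0))+\overline W(N,(x_0,z_0-y_0))\Big)=\overline W(M+N,(x_0,z_0)).\tag{3.1}$$
It is stated there for $S$ closed at $(x_0,z_0)$ and for $M,N$ compact with respect to their domains. Two further conditions, numbered (3.6) and (3.8) in [5], are imposed for each $y_0\in S(x_0,z_0)$. They can be written as follows.

**(Q1)** For all $u\in\overline W(M,(x_0,y_0))$ and $u'\in\overline W(N,(x_0,z_0-y_0))$, there are $r_n>0$ and $(x_n,u_n,u_n')\to(x_0,u,u')$ with $y_0+r_nu_n\in M(x_n)$ and $z_0-y_0+r_nu'_n\in N(x_n)$.

**(Q2)** No such sequences exist with $r_n\to0^+$ and $u'=-u\ne0$.

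We begin with a lower bound that needs none of these assumptions.

**Theorem 3.1.** *Let $M,N:X\to2^{\mathbb R^p}$ be arbitrary. There is a null set such that, for every $z_0$ outside it, every $x_0$ and every $y_0\in S(x_0,z_0)$, the cones $V_1:=V(M,(x_0,y_0))$ and $V_2:=V(N,(x_0,z_0-y_0))$ have the following properties.*

(i) *Either $V_1+V_2=\mathbb R^p$ or $\kappa(V_1)+\kappa(V_2)\ge p+1$.*

(ii) *The set $V_1+V_2$, and hence the left side of (3.1), has Hausdorff dimension at least $\lfloor p/2\rfloor+1$.*

(iii) *If $p\le2$, then $V_1+V_2=\mathbb R^p$ and (3.1) holds.*

*Proof.* Apply Lemma 2.3 with
$$\Omega=\{(x,y,y')\mid y\in M(x),\ y'\in N(x)\},\qquad\phi(x,y,y')=(y,y'),\qquad L(y,y')=y+y'.$$
At $\omega=(x_0,y_0,z_0-y_0)$, we have $T_\phi(\omega)\subseteq V_1\times V_2$. If $z_0\notin\mathcal N$ and $V_1+V_2\ne\mathbb R^p$, then
$$p+1\le\kappa(T_\phi(\omega))\le\kappa(V_1)+\kappa(V_2).$$
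This proves (i).

In the second alternative of (i), some $\kappa(V_i)$ is at least $\lfloor p/2\rfloor+1$. Since $V_i\subseteq V_1+V_2$, Lemma 2.1 gives (ii). If $p\le2$, then $\kappa(V_i)\ge p$, so $V_i=\mathbb R^p$. Adding to $\mathcal N$ the null set of Corollary 2.1 for $M+N$, we obtain (iii). □

The bound in (ii) and the restriction in (iii) are both optimal.

**Theorem 3.2.** *Let $p\ge3$ and $k:=\lfloor p/2\rfloor+1$. There are continuous single-valued maps $M,N:\mathbb R^p\to\mathbb R^p$ with $M(x)+N(x)=x$ such that, at every point, the left side of (3.1) is $\mathbb R^k\times\{0\}$ and the right side is $\mathbb R^p$. These maps satisfy all the hypotheses of [5, Proposition 3.2] except* (Q2).

*Proof.* Since $1\le p-k\le k-1$, Lemma 2.4 provides a map $\varphi:\mathbb R^{p-k}\to\mathbb R^k$ with the stated growth property. For $x=(x',x'')\in\mathbb R^k\times\mathbb R^{p-k}$, put
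$$M(x):=(x'-\varphi(x''),0),\qquad N(x):=(\varphi(x''),x'').$$
The right side of (3.1) is $\mathbb R^p$, and the variational set of $M$ is $H:=\mathbb R^k\times\{0\}$.

Suppose that $x_n\to x_0$ and that $(N(x_n)-N(x_0))/r_n$ converges. Then $|\varphi(x_n'')-\varphi(x_0'')|/r_n$ is bounded, so $|x_n''-x_0''|/r_n\to0$ by Lemma 2.4. Thus the variational set of $N$ lies in $H$, and the left side of (3.1) is $H$.

Closedness and compactness follow from continuity. To check (Q1), let $(u,0)\in H$, and let $x_n,r_n$ realize a vector $u'$ in the variational set of $N$. We may assume $r_n\to0$. This is automatic if $u'\ne0$, and for $u'=0$ we take $x_n=x_0$ and $r_n=1/n$. Replace $x_n'$ by
$$x_0'+\varphi(x_n'')-\varphi(x_0'')+r_nu.$$
This leaves $N(x_n)$ unchanged, preserves $x_n\to x_0$, and gives $M(x_n)=M(x_0)+r_n(u,0)$. □

**Remark 3.1.** The maps in Theorem 3.2 cannot be locally Lipschitz, since Rademacher's theorem would then give (3.1) at almost every point. Note also that $H\cap(-\operatorname{int}\mathbb R^p_+)=\emptyset$. An optimality test based on the left side of (3.1) is thus passed at every point, although the identity has no weakly efficient point.

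**Remark 3.2.** The need for (Q2) is asserted in [5, Remark 3.2] on the basis of a one-dimensional example. In that example, however, the choice $y_0=-1$ gives the variational sets $\mathbb R_+$ and $\mathbb R_-$, so (3.1) holds there. Theorem 3.2 confirms the assertion.

Now let $F:X\to2^{\mathbb R^q}$ and $G:\mathbb R^q\to2^{\mathbb R^p}$. The chain rule of [5, Proposition 3.1] reads
$$\bigcup_{y_0\in F(x_0)\cap G^{-1}(z_0)}D_RG(y_0,z_0)\big[\overline W(F,(x_0,y_0))\big]=\overline W(G\circ F,(x_0,z_0)).\tag{3.2}$$

**Theorem 3.3.** (i) *Rule (3.2) holds almost everywhere for all $X,F,G$ if and only if $q=1$ or $(q,p)=(2,1)$.*

(ii) *It holds fibrewise almost everywhere for all $X,F,G$ if and only if $\min\{p,q\}=1$.*

*Proof.* By Corollary 2.1, the question is whether the left side, which is a cone, equals $\mathbb R^p$. Take
$$\Omega=\{(x,y,z)\mid y\in F(x),\ z\in G(y)\},\qquad\phi(x,y,z)=(y,z),\qquad L(y,z)=z,$$
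and let $\mathcal N$ be given by Lemma 2.3. Write $T:=T_\phi(x_0,y_0,z_0)$. If $(u,v)\in T$, then $u\in V(F,(x_0,y_0))$ and $v\in D_RG(y_0,z_0)(u)$. Hence the left side of (3.2) contains $L[T]$.

*Case I: $q=1$.* If $L[T]\ne\mathbb R^p$, then $T\ne\mathbb R^{p+1}$, so $\kappa(T)\le p$. This forces $z_0\in\mathcal N$.

*Case II: $(q,p)=(2,1)$.* Let $z_0\notin\mathcal N$ be neither the largest nor the smallest element of the range of $G$. If $V(F,(x_0,y_0))=\mathbb R^2$, then the left side contains $z-z_0$ for every $z$ in that range, so it is $\mathbb R$.

Otherwise choose $u_0\notin V(F,(x_0,y_0))$. If $L[T]\ne\mathbb R$, then $T^s\subseteq\mathbb R^2\times\{0\}$, so the plane $\mathbb Ru_0\times\mathbb R$ meets $T^s$ only at $0$. Thus $\kappa(T)\le1$, contradicting Lemma 2.3.

*Case III: $p=1$ and $q\ge3$.* Take $X=\mathbb R$, $F(x)=(\gamma(x),x,0,\dots,0)$ and $G(y)=y_3$. Then $G\circ F$ is the identity and $D_RG=G$. By Lemma 2.4, the left side of (3.2) is $\{0\}$ at every point. So the rule does not hold almost everywhere for all maps.

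The fibrewise rule does hold whenever $p=1$. By (2.1), the left side contains $(G\circ F)(x_0)-z_0$. It is therefore $\mathbb R$ unless $z_0$ is the largest or the smallest element of $(G\circ F)(x_0)$.

*Case IV: $p,q\ge2$.* Let $G$ have the compact graph
$$\big\{\big((\gamma(e_1),0),(e,t)\big)\mid e\in E,\ t\in[0,1]^{p-2}\big\},\tag{3.3}$$
and let $F\equiv\operatorname{dom}G$. Then $G\circ F\equiv E\times[0,1]^{p-2}$. By Lemma 2.5, for almost every $z_0=(e,t)$ in this set, the left side omits $(\delta(e),0)$. So even the fibrewise rule fails. □

## 4. The Sum Rule at a Fixed Parameter

In view of (2.1), the fibrewise sum rule is a statement about the radial cones of two arbitrary sets $A$ and $B$. At a density point $z=a+b$ of $A+B$, the cone $R(A,a)+R(B,b)$ is dense, because it contains $A+B-z$. The difficulty is to show that it omits no direction.

We need a bound for planar sets without corners. Harangi et al. [15] proved that upper box dimension greater than one forces nearly right angles. Here the directions of the two legs are prescribed, and the tolerance may depend arbitrarily on their ratio. The proof is a finitary argument in the spirit of Furstenberg's dimension conservation [16]. It uses the entropy pigeonholing familiar from regularity lemmas [17].

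Given a function $K:\mathbb N\to\mathbb N$, we call a triple $(w_1,w,w_2)$ in $\mathbb R^2$ a *$j$-corner* if, for some $r>0$,
$$w-w_1=r(\alpha,\xi),\quad w_2-w=r(\zeta,\beta),\quad\alpha,\beta\in[2^{-j},1],\quad|\xi|,|\zeta|\le2^{-K(j)}.\tag{4.1}$$

**Lemma 4.1.** *For every $K$, there is $J$ such that each bounded set $P\subseteq\mathbb R^2$ containing no $j$-corner with $j\le J$ has upper box dimension at most $5/4$.*

*Proof.* Put $k_0:=1$ and, for $0\le m\le15$,
$$j_m:=8(k_m+4),\qquad k_{m+1}:=\max\{K(j_m),\,j_m+k_m\}.$$
Let $J:=j_{15}$. After scaling and translation, we may assume $P\subseteq[0,1)^2$.

Let $n$ be a common multiple of the numbers $j_m$, and suppose that $P$ meets $N_n$ dyadic squares of side $2^{-n}$. Select one point of $P$ in each of these squares. Let $(\mathsf X,\mathsf Y)$ be uniformly distributed on the selected points, and write $\mathsf X_i:=\lfloor2^i\mathsf X\rfloor$ and $\mathsf Y_i:=\lfloor2^i\mathsf Y\rfloor$. We denote entropy and mutual information, in base 2, by $\mathsf H$ and $\mathsf I$. Thus $\log_2N_n=\mathsf H(\mathsf X_n,\mathsf Y_n)$.

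*Step 1: choice of scales.* The quantity
$$h(k):=\sum_{l=0}^{n-1}\big(\mathsf H(\mathsf X_{l+1}\mid\mathsf X_l,\mathsf Y_{l+k})+\mathsf H(\mathsf Y_{l+1}\mid\mathsf Y_l,\mathsf X_{l+k})\big)$$
lies in $[0,2n]$ and is nonincreasing in $k$. Hence $h(k_m)-h(k_{m+1})\le n/8$ for some $m\le15$. Put $k:=k_m$, $k':=k_{m+1}$ and $j:=j_m$.

For $i\in\{0,j,2j,\dots,n-j\}$, let
$$\begin{aligned}I_i&:=\mathsf I(\mathsf X_{i+j};\mathsf Y_{i+k'}\mid\mathsf X_i,\mathsf Y_{i+j+k})\\&\phantom{:}=\mathsf H(\mathsf X_{i+j}\mid\mathsf X_i,\mathsf Y_{i+j+k})-\mathsf H(\mathsf X_{i+j}\mid\mathsf X_i,\mathsf Y_{i+k'}),\end{aligned}$$
where the equality uses $k'\ge j+k$. Define $I_i'$ by interchanging $\mathsf X$ and $\mathsf Y$. The chain rule for entropy, together with the fact that conditioning reduces entropy, gives
$$I_i\le\sum_{l=i}^{i+j-1}\big(\mathsf H(\mathsf X_{l+1}\mid\mathsf X_l,\mathsf Y_{l+k})-\mathsf H(\mathsf X_{l+1}\mid\mathsf X_l,\mathsf Y_{l+k'})\big).$$
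The analogous bound holds for $I_i'$. Therefore
$$\sum_i(I_i+I_i')\le n/8.\tag{4.2}$$

*Step 2: use of the missing corners.* Fix $i$. Give $w\in P$ the label 1 if there is no $w_1\in P$ with
$$w-w_1=2^{-i}(\alpha,\xi),\qquad\alpha\in[2^{-j},1],\qquad|\xi|\le2^{-k'}.$$
Otherwise give $w$ the label 2. Since $k'\ge K(j)$, a point $w$ with label 2 admits no $w_2\in P$ with
$$w_2-w=2^{-i}(\zeta,\beta),\qquad\beta\in[2^{-j},1],\qquad|\zeta|\le2^{-k'}.$$
Let $\Lambda$ be the label of the random point.

If two points with label 1 have the same $(\mathsf X_i,\mathsf Y_{i+k'})$, their first coordinates differ by less than $2^{-i-j}$. So, given $(\mathsf X_i,\mathsf Y_{i+k'})$ and $\Lambda=1$, the variable $\mathsf X_{i+j}$ takes at most two values. Let a superscript 1 indicate conditioning on $\Lambda=1$. Then
$$\begin{aligned}\mathsf H^1(\mathsf X_{i+j},\mathsf Y_{i+j}\mid\mathsf X_i,\mathsf Y_i)&\le\mathsf H^1(\mathsf Y_{i+j+k}\mid\mathsf Y_i)+\mathsf H^1(\mathsf X_{i+j}\mid\mathsf X_i,\mathsf Y_{i+j+k})\\&\le j+k+1+\mathsf I^1(\mathsf X_{i+j};\mathsf Y_{i+k'}\mid\mathsf X_i,\mathsf Y_{i+j+k}).\end{aligned}$$
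Conditioning on $\Lambda$ increases a mutual information by at most $\mathsf H(\Lambda)\le1$. Hence the last term, multiplied by $\Pr(\Lambda=1)$, is at most $I_i+1$. The same argument applies to label 2, with $\mathsf X$ and $\mathsf Y$ interchanged. Averaging over the labels and adding $\mathsf H(\Lambda)$, we get
$$\mathsf H(\mathsf X_{i+j},\mathsf Y_{i+j}\mid\mathsf X_i,\mathsf Y_i)\le j+k+4+I_i+I_i'.$$

Summing over $i$ and using (4.2) yields
$$\log_2N_n\le\frac nj(j+k+4)+\frac n8=\frac{5n}4.$$
This holds for all multiples $n$ of a fixed integer, and $N_n$ is nondecreasing in $n$. The lemma follows. □

**Lemma 4.2.** *Let $s:\mathbb R^2\to\mathbb R$ be continuous and not linear, with $s(th)=ts(h)$ for all real $t$. There is an open cone $U\supseteq\operatorname{gr}s\setminus\{0\}$ such that every bounded $P\subseteq\mathbb R^3$ with $P-P\subseteq U\cup\{0\}$ has upper box dimension at most $5/4$.*

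*Proof.* After subtracting a linear function, we may assume that $s$ vanishes on both coordinate axes. Choose a component of $\{s\ne0\}$ on the unit circle. It is an open arc contained in a quadrant, so its endpoints are linearly independent. Taking them as a new basis, we have
$$s(\alpha,0)=s(0,\beta)=0\quad\text{and}\quad s(\alpha,\beta)\ne0\qquad\text{for all }\alpha,\beta>0.$$
These linear changes of coordinates in $\mathbb R^3$ do not affect box dimension.

Let $m_j>0$ be the minimum of $|s|$ on $[2^{-j},1]^2$. By uniform continuity, we can choose $K(j)$ so that
$$|s(\alpha+\zeta,\beta+\xi)-s(\alpha,\xi)-s(\zeta,\beta)|\ge m_j/2\tag{4.3}$$
for all $\alpha,\beta,\xi,\zeta$ as in (4.1). Take $J$ from Lemma 4.1, choose $0<\varepsilon<\min_{j\le J}m_j/12$, and put
$$U:=\{(h,t)\mid|t-s(h)|<\varepsilon|h|\}.$$

If $P-P\subseteq U\cup\{0\}$, then $P$ is the graph of a Lipschitz function $f$ on a planar set $P_0$, and
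$$|f(w)-f(w')-s(w-w')|\le\varepsilon|w-w'|\qquad(w,w'\in P_0).$$
Suppose that $P_0$ contains a $j$-corner with $j\le J$. Its perimeter is less than $6r$. Applying the last inequality to its three sides bounds the left side of (4.3) by $6\varepsilon<m_j/2$, a contradiction. By Lemma 4.1, the set $P_0$, and hence $P$, has upper box dimension at most $5/4$. □

**Theorem 4.1.** *Let $p\le3$, and let $M,N:X\to2^{\mathbb R^p}$ be arbitrary. For each $x_0$, for almost every $z_0\in(M+N)(x_0)$ and for every $y_0\in S(x_0,z_0)$,*
$$\overline W(M,(x_0,y_0))+\overline W(N,(x_0,z_0-y_0))=\mathbb R^p=\overline W(M+N,(x_0,z_0)).$$
*In particular, (3.1) holds fibrewise almost everywhere.*

*Proof.* By Theorem 3.1 and Corollary 2.1, only the first equality for $p=3$ remains to be proved. Put $A:=M(x_0)$ and $B:=N(x_0)$. By (2.1), it suffices to show that the points $z=a+b$, with $a\in A$ and $b\in B$, for which
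$$R(A,a)+R(B,b)\ne\mathbb R^3\tag{4.4}$$
form a null set.

We discard three null sets:

1. the set given by Theorem 3.1 for the constant maps $A$ and $B$;
2. the boundary of the convex hull of $A+B$;
3. the union of the sets $P+P'$, where $P$ and $P'$ have upper box dimension at most $5/4$ and belong to the families given by Lemma 2.2 for the inclusions of $A$ and $B$ into $\mathbb R^3$, respectively.

The third set is null because it is a countable union of sets of upper box dimension at most $5/2$.

Suppose that $z=a+b$ lies in none of these sets and that $v\notin R(A,a)+R(B,b)$. Put $T_1:=T(A,a)$ and $T_2:=T(B,b)$. Neither cone contains $v$, so $\kappa(T_i)\le2$. Theorem 3.1(i) then forces $\kappa(T_1)=\kappa(T_2)=2$. Thus every plane through $0$ contains a line of $T_1^s$ and a line of $T_2^s$, both passing through $0$.

If the plane contains $v$, any two such lines must coincide. Otherwise they would span the plane, giving $v\in T_1+T_2$. Consequently $\Gamma:=T_1^s=T_2^s$ meets each plane containing $\mathbb Rv$ in exactly one line, and this line is not $\mathbb Rv$.

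In coordinates with $v=(0,0,1)$, the cone $\Gamma$ is therefore the graph of a function $s:\mathbb R^2\to\mathbb R$ with $s(th)=ts(h)$ for all real $t$. Since $\Gamma$ is closed and omits $\pm v$, the function $s$ is locally bounded and has closed graph. Hence it is continuous.

*Case I: $s$ is linear.* Write $\Gamma=\ker\ell$, where $\ell$ is linear and $\ell(v)=1$. If $\ell(a'-a)>0$ for some $a'\in A$, then
$$v\in\mathbb R_+(a'-a)+\Gamma\subseteq R(A,a)+R(B,b),$$
which is false. Thus $a$ maximizes $\ell$ on $A$. Likewise, $b$ maximizes $\ell$ on $B$. So $z$ lies in the second discarded set, a contradiction.

*Case II: $s$ is not linear.* Apply Lemma 2.2 at $a$ and at $b$, with the cone $U$ of Lemma 4.2. We obtain sets $P\ni a$ and $P'\ni b$ in the respective families, both of upper box dimension at most $5/4$. So $z$ lies in the third discarded set, again a contradiction.

Hence (4.4) occurs only on the discarded sets. □

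The next two examples show that Theorem 4.1 extends neither to higher dimensions nor to type 1.

**Example 4.1.** Let $p\ge4$. In $\mathbb R^2\times\mathbb R^2\times\mathbb R^{p-4}$, take the compact sets
$$A:=[0,1]^2\times\{0\}\times[0,1]^{p-4},\qquad B:=B_0\times\{0\},$$
and let $M\equiv A$ and $N\equiv B$. By Fubini's theorem, the measure of $A+B$ equals the area of $E$, which is positive.

The middle component $e$ of a point $z_0\in A+B$ determines its decomposition $z_0=a+b$ uniquely. Every vector of $R(A,a)$ has middle component zero. By Lemma 2.5, $(0,\delta(e),0)\notin R(A,a)+R(B,b)$ for almost every $z_0$. In view of Corollary 2.1, rule (3.1) fails at almost every point of $A+B$.

**Example 4.2.** Let $p=3$, $M\equiv[0,1]^2\times\{0\}$ and $N\equiv\{(\gamma(t),t)\mid t\in[0,1]\}$. By Lemma 2.4, all variational sets of type 1 of $M$ and $N$ lie in $\mathbb R^2\times\{0\}$. The constant value of $M+N$ has measure one. By Corollary 2.1, the analogue of (3.1) for type 1 fails at almost every point of this value. For $p\le2$, that analogue holds almost everywhere by Theorem 3.1(iii) and Corollary 2.1.

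## 5. Sensitivity Analysis of Parametric Inclusions

In [5, Section 4], a parametric variational inequality is written as an inclusion $z\in Q(w,x)$, where $Q$ is a sum of set-valued maps. Let $Q:W\times\mathbb R^p\to2^{\mathbb R^q}$ be arbitrary, and let
$$\Phi(w,z):=\{x\mid z\in Q(w,x)\}$$
be the solution map. For $z_0\in Q(w_0,x_0)$, let $\Delta$ be the cone of all $u\in\mathbb R^p$ for which there are $d\in\mathbb R^q$, $r_n>0$ and $(w_n,u_n,d_n)\to(w_0,u,d)$ with
$$z_0+r_nd_n\in Q(w_n,x_0+r_nu_n).$$
The formula of [5, Proposition 4.1], stated there under a qualification condition and convexity assumptions, is
$$\overline W(\Phi,((w_0,z_0),x_0))=\Delta.\tag{5.1}$$

**Theorem 5.1.** (i) *If $q=1$, then for every $Q$ there is a null set in $\mathbb R^p$ such that (5.1) holds whenever $x_0$ lies outside it and $z_0\in Q(w_0,x_0)$. This assertion fails for every $q\ge2$.*

(ii) *If the null set may depend on $w_0$, the assertion holds for all $W$ and $Q$ if and only if $\min\{p,q\}=1$.*

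*Proof.* By Corollary 2.1, the left side of (5.1) is $\mathbb R^p$ for all $x_0$ outside a null set.

(i) Let $q=1$. Take $\Omega=\operatorname{gr}Q$, $\phi(w,x,z)=(x,z)$ and $L(x,z)=x$. Then $L[T_\phi(\omega)]\subseteq\Delta$. If $\Delta\ne\mathbb R^p$, then $T_\phi(\omega)\ne\mathbb R^{p+1}$, so $\kappa(T_\phi(\omega))\le p$. By Lemma 2.3, $x_0$ lies in a fixed null set.

For $q\ge2$, take $W=\mathbb R^p$. Let $Q(w,x):=\{(\gamma(x_1),0)\}$ if $x=w$, and $Q(w,x):=\emptyset$ otherwise. The left side of (5.1) is $\mathbb R^p$ at every point. In the definition of $\Delta$, we must have $x_0+r_nu_n=w_n\to x_0$. Lemma 2.4 then gives $\Delta\subseteq\{u\mid u_1=0\}$.

(ii) The case $q=1$ follows from (i). If $p=1$, the cone $\Delta$ contains $\operatorname{dom}Q(w_0,\cdot)-x_0$. It therefore equals $\mathbb R$ for all but at most two points $x_0$ of this domain.

If $p,q\ge2$, let $Q(w,\cdot):=G^{-1}$ for all $w$, where $G$ has the graph (3.3). By Lemma 2.5, $(\delta(e),0)\notin\Delta$ for almost every $x_0=(e,t)\in E\times[0,1]^{p-2}$. So (5.1) fails on a set of positive measure. □

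## 6. Concluding Remarks

We have determined the finite dimensions in which three formulas of [5] remain true at almost every value after all hypotheses on the maps are removed. For the sum rule, at least $\lfloor p/2\rfloor+1$ dimensions survive at almost every value, and no larger number can be guaranteed. At a fixed parameter, the rule holds almost everywhere for all maps up to dimension three for type 2, and only up to dimension two for type 1. The examples in Section 5 concern general inclusions. We make no claim about the thresholds for monotone variational inequalities or for higher-order variational sets.

## References

[1] P.Q. Khanh, N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, J. Optim. Theory Appl. 139 (2008), 47-65.

[2] N.L.H. Anh, P.Q. Khanh, L.T. Tung, Variational sets: calculus and applications to nonsmooth vector optimization, Nonlinear Anal. 74 (2011), 2358-2379.

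[3] N.L.H. Anh, P.Q. Khanh, Variational sets of perturbation maps and applications to sensitivity analysis for constrained vector optimization, J. Optim. Theory Appl. 158 (2013), 363-384.

[4] N.L.H. Anh, On sensitivity analysis of parametric set-valued equilibrium problems under the weak efficiency, Positivity 23 (2019), 139-159.

[5] Q. Wang, M. Lv, C. Fan, J.-C. Yao, Y. Zhai, Variational sets and applications to sensitivity analysis, J. Nonlinear Var. Anal. 9 (2025), 111-131.

[6] A. Sard, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942), 883-890.

[7] A.D. Ioffe, Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale-Sard theorems, Proc. Amer. Math. Soc. 136 (2008), 3111-3119.

[8] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Transversality and alternating projections for nonconvex sets, Found. Comput. Math. 15 (2015), 1637-1651.

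[9] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514-517.

[10] S. Saks, Theory of the Integral, 2nd edn., Monografie Matematyczne 7, Warsaw, 1937.

[11] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[12] G. David, T. Toro, Reifenberg flat metric spaces, snowballs, and embeddings, Math. Ann. 315 (1999), 641-710.

[13] N.H. Kuiper, On $C^1$-isometric imbeddings I, Indag. Math. 17 (1955), 545-556.

[14] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, Fund. Math. 10 (1927), 116-168.

[15] V. Harangi, T. Keleti, G. Kiss, P. Maga, A. Máthé, P. Mattila, B. Strenner, How large dimension guarantees a given angle?, Monatsh. Math. 171 (2013), 169-187.

[16] H. Furstenberg, Ergodic fractal measures and dimension conservation, Ergodic Theory Dynam. Systems 28 (2008), 405-422.

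[17] T. Tao, Szemerédi's regularity lemma revisited, Contrib. Discrete Math. 1 (2006), 8-28.
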